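\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\sI}{\mathcal{I}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Tr}{\mathrm{Tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof that Gurau's spectral density need not be a probability measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    Gurau (2020) attached to each real symmetric tensor a resolvent trace, whose series coefficients for a matrix are the moments of its eigenvalue distribution.
    Jerdee, Kunisky, and Moore (2026) found a tensor of order 3 and dimension 27 for which the would-be fourth moment is negative.
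    We give a short, self-contained proof of their theorem in the same order and dimension.
    It uses an integer tensor of the same shape as theirs, chosen so that a cancellation reduces the main calculation to one moment of a single Gaussian variable.
    The only tool is integration by parts, and all of the arithmetic can be checked by hand.
\end{abstract}

\section{Introduction}

The moments of the empirical eigenvalue distribution of a real symmetric $N \times N$ matrix $X$ can be read off from its resolvent trace: for large $|z|$,
\[ \frac{1}{N} \Tr(zI_N - X)^{-1} = \frac{1}{N}\sum_{k \geq 0} \Tr(X^k)\, z^{-k - 1}. \]
Gurau \cite{Gur20} extended the left-hand side to the space $\Sym^p(\RR^N)$ of real symmetric tensors of order $p$ and dimension $N$.
His function $R_T$, defined in Section~\ref{sec:resolvent}, has a formal expansion
\begin{equation}
\label{eq:expansion}
R_T(z) = \frac{1}{N}\sum_{k \geq 0} \sI_k(T)\, z^{-k - 1},
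\end{equation}
in which polynomials $\sI_k(T)$ take the place of the traces of powers.
A spectral density for $T$ would then be a probability measure $\gamma_T$ on $\RR$ with
\begin{equation}
\label{eq:moments}
\int \lambda^k\,d\gamma_T(\lambda) = \frac{1}{N} \sI_k(T) \quad \text{for all } k \geq 0.
\end{equation}

For suitably normalized Gaussian tensors, the expectations of the right-hand sides converge as $N \to \infty$ to the moments of a generalized semicircle law \cite{Gur20}.
Bonnin \cite{Bon26} extended this to Wigner tensors and asked whether each individual tensor has such a measure.
Jerdee, Kunisky, and Moore \cite[Theorem 1.1]{JKM26} answered in the negative, by showing that $\sI_4(T) < 0$ for some $T \in \Sym^3(\RR^{27})$.
We reprove their theorem in the following explicit form.

\begin{theorem}
    \label{thm:main}
    Let $T \in \Sym^3(\RR^{27})$ be the tensor whose nonzero entries are
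    \[ T_{1,1,1} = -8, \qquad T_{1,i,i} = T_{i,1,i} = T_{i,i,1} = 1 \quad (2 \leq i \leq 27). \]
    Then $\sI_4(T) = -96$.
    In particular, no probability measure $\gamma_T$ satisfies \eqref{eq:moments}.
\end{theorem}

The argument of \cite{JKM26}, which is the only earlier proof we know of, has two parts.
The first uses the free energy and sums over connected matchings to identify $\sI_k(T)$ with a multiple of the $k$th cumulant of $\langle T, g^{\otimes p} \rangle$, where $g$ is a standard Gaussian vector.
The second starts from the polynomial $g_1 - \frac{1}{10}g_1^3$, whose fourth cumulant is negative, and approximates it by a homogeneous cubic in many variables.
To reach dimension 27, it relies on the exact fourth cumulant of that cubic as a function of the dimension, which is reported as the outcome of a calculation.

We take from \cite{JKM26} both the fourth cumulant criterion and the shape of the tensor; after rescaling, their example has $-7.8$ where ours has $-8$.
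The new observation is that at $-8$ the fourth moment collapses.
The cubic form of $T$ is $-8g_1^3$ plus a term involving the other 26 variables, and adding this term increases the variance while leaving the fourth moment \emph{exactly unchanged}, because
\[ 9 - 15 + 14 - 8 = 0. \]
This identity replaces both the approximation step and the dimension-dependent formula.
We obtain the criterion itself by one division of power series, with no combinatorics.

\section{Background}

\subsection{Gaussian moments of homogeneous polynomials}

Every expectation we need comes from the following classical identity.

\begin{proposition}
    \label{prop:ibp}
    If $g \sim \sN(0, I_n)$ and $h$ is a homogeneous polynomial of degree $d$ on $\RR^n$, then
    \[ \EE\big[\|g\|^2 h(g)\big] = (n + d)\, \EE[h(g)]. \]
\end{proposition}
\begin{proof}
    Integration by parts gives $\EE[g_i^2 h] = \EE[\partial_i(g_i h)] = \EE[h] + \EE[g_i \partial_i h]$.
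    Sum over $i$ and use Euler's relation $\sum_i g_i \partial_i h = d \cdot h$.
\end{proof}

\subsection{Gurau's resolvent trace}
\label{sec:resolvent}

Given $T \in \Sym^p(\RR^N)$, let $g \sim \sN(0, I_N)$ and $Y = \langle T, g^{\otimes p} \rangle$.
For nonzero imaginary $z$, the resolvent trace of \cite{Gur20} is
\begin{equation}
\label{eq:def}
R_T(z) = \frac{1}{Nz} \cdot \frac{\EE\big[\|g\|^2 e^{tY}\big]}{\EE\big[e^{tY}\big]}, \qquad t = \frac{1}{pz}.
\end{equation}
The series \eqref{eq:expansion} results from expanding both exponentials, taking expectations term by term, and dividing.
Since $tY$ is imaginary and all moments are finite, Taylor's theorem shows that it is also the asymptotic expansion of $R_T$ as $z \to \infty$ along the imaginary axis.

The next statement is the case $p = 3$, $k = 4$ of \cite[Proposition 2.8]{JKM26}.
We prove it directly, by applying to each term the integration by parts that is applied to the whole integral in \cite{Bon26}.

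\begin{proposition}
    \label{prop:I4}
    Let $T \in \Sym^3(\RR^N)$ and $m_k = \EE[Y^k]$. Then $\sI_4(T) = (m_4 - 3m_2^2)/162$.
\end{proposition}
\begin{proof}
    Proposition~\ref{prop:ibp} gives $\EE[\|g\|^2 Y^k] = (N + 3k)m_k$, and the symmetry $g \mapsto -g$ gives $m_k = 0$ for odd $k$.
    Thus \eqref{eq:def} expands as
    \[
        Nz R_T(z)
        = \frac{\sum_{k \geq 0} (N + 3k) m_k t^k / k!}{\sum_{k \geq 0} m_k t^k / k!}
        = N + \frac{3m_2t^2 + \frac{1}{2}m_4t^4 + \cdots}{1 + \frac{1}{2}m_2t^2 + \cdots}.
    \]
    The coefficient of $t^4$ is $\frac{1}{2}(m_4 - 3m_2^2)$, and $t^4 = z^{-4}/81$.
\end{proof}

\section{Verification of counterexample: Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    For this tensor $Y = 3xs - 8x^3$, where $x = g_1$ and $s = g_2^2 + \cdots + g_{27}^2$ are independent.
    Proposition~\ref{prop:ibp} with $n = 1$ and $n = 26$ gives
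    \begin{equation}
    \label{eq:recursions}
    \EE[x^{2k + 2}] = (1 + 2k)\,\EE[x^{2k}], \qquad \EE[s^{k + 1}] = (26 + 2k)\,\EE[s^k].
    \end{equation}
    The second moment is therefore
    \[ m_2 = \EE[9x^2s^2 - 48x^4s + 64x^6] = 9 \cdot 26 \cdot 28 - 48 \cdot 3 \cdot 26 + 64 \cdot 15 = 24 \cdot 157. \]

    For the fourth moment, the binomial theorem gives
    \[ m_4 = a_0 - a_1 + a_2 - a_3 + a_4, \qquad a_j = \binom{4}{j}\, 3^{4 - j}\, 8^j\, \EE[x^{4 + 2j}]\, \EE[s^{4 - j}]. \]
    By \eqref{eq:recursions}, consecutive terms have ratios
    \[
        \frac{a_{j + 1}}{a_j} = \frac{4 - j}{j + 1} \cdot \frac{8}{3} \cdot \frac{5 + 2j}{32 - 2j}
        = \frac{15}{9},\ \frac{14}{15},\ \frac{8}{14} \qquad \text{for } j = 0, 1, 2.
    \]
    So $a_0, a_1, a_2, a_3$ are proportional to $9, 15, 14, 8$, and their alternating sum vanishes.
    What remains is
    \[ m_4 = a_4 = 8^4\, \EE[x^{12}] = 8^4 \cdot 3 \cdot 5 \cdot 7 \cdot 9 \cdot 11 = 3 \cdot 24^2 \cdot 154 \cdot 160. \]

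    Since $154 \cdot 160 = 157^2 - 9$, Proposition~\ref{prop:I4} yields
    \[ \sI_4(T) = \frac{3 \cdot 24^2 \cdot (-9)}{162} = -96. \]
    A probability measure on $\RR$ has a nonnegative fourth moment, so none satisfies \eqref{eq:moments}.
\end{proof}

\begin{remark}
    Padding $T$ with zeros does not change $Y$.
    By Proposition~\ref{prop:I4}, the same example therefore has $\sI_4(T) = -96$ in $\Sym^3(\RR^N)$ for every $N \geq 27$.
\end{remark}

\end{document}
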